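# On the Width Scaling of Curvature Certificates Under Mean-Normalized Norms: Hardness at Two Hidden Layers and a Cube-Root Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

A basic question in neural network verification is how tightly the smoothness constant of a trained network can be bounded in polynomial time as the width $w$ grows. We measure a bound against the largest smoothness constant that the given weights can have over all biases. With one hidden layer, a width-independent factor is achievable. We prove that with two or more hidden layers it is not, unless $\mathsf P=\mathsf{NP}$. Under the exponential time hypothesis, even a factor $w^{c/\log\log w}$ is impossible. This holds for every non-affine $C^2$ activation with bounded first and second derivatives, for every input norm from $\ell_2$ to $\ell_\infty$, and for networks whose layers all have bounded RMS operator norm. The proof turns the mean-normalized smoothness analysis of Xu, Li and Lu into a reduction, by way of a blockwise $2\to4$ norm that we show is NP-hard to approximate. In the other direction, we give a polynomial-time certificate with ratio $O(w^{1/3})$ at every fixed depth. Under the projection games conjecture and $\mathsf P\ne\mathsf{NP}$, the best ratio obtainable from the weights is $w^{\Theta(1)}$ from three hidden layers on.

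## 1 Introduction

A global bound on the Hessian of a network turns one gradient evaluation into a guarantee on a whole neighborhood. Such bounds underlie second-order robustness certificates [2, 4], reachability analysis [3] and Taylor-based verification [5]. Any factor lost in the bound shrinks the certified region. For first derivatives, Wang, Prakriya and Jha [7] studied this loss as an approximation problem and showed that it is a constant for one hidden layer. For second derivatives of deep networks, we know of no guarantee on the loss of any efficient method, and of no result showing that a large loss is unavoidable. This leaves the following problem open.

> **Can the smoothness constant of a deep network be certified in polynomial time within a factor that does not depend on its width?**

We show that the answer is no, unless $\mathsf P=\mathsf{NP}$, as soon as there are two hidden layers.

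The choice of benchmark matters. Biases can hide a combinatorial problem in the question of which activation patterns are reachable, and this already makes the exact Lipschitz constant inapproximable [8]. Global certificates usually avoid that question by using only the weights and the derivative bounds of the activation. We therefore compare a certificate with the best bound that is valid for all biases.

**Definition 1 (Curvature certificate).** Write $\|x\|_{\bar p}=(\frac1n\sum_i|x_i|^p)^{1/p}$ for the $(p,\mathrm{mean})$ norm on $\mathbb R^n$. For a network $f$ of width $w$, let
$$
S_p(f)=\sup_x\ \sup_{\|\xi\|_{\bar p}\le1}\big|\nabla^2f(x)[\xi,\xi]\big|,
$$
and let $S_p^*(f)$ be the supremum of $S_p$ over all networks with the same weights and arbitrary biases. A *certificate with ratio $\rho$* is an algorithm that takes a network with rational parameters and returns $\hat S$ with
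$$
S_p(f)\le\hat S\le\rho(w)\,S_p^*(f).
$$
It is *weight-only* if it does not read the biases. In that case $\hat S\ge S_p^*(f)$.

By polarization, $S_p$ is within a factor of two of the Lipschitz constant of the gradient. Ratios are unchanged if $\|\cdot\|_{\bar p}$ is replaced by the ordinary $\ell_p$ norm.

Our starting point is an observation of Xu, Li and Lu [1], made in their study of learning-rate transfer. First derivatives pass through the layers in the RMS norm $\|\cdot\|_{\bar2}$ with no dependence on width. Second derivatives contain the entrywise square of a signal, and controlling that square requires doubling the exponent from $2$ to $4$. They use this to choose optimizer geometries. We use it to show that the curvature of a given network encodes a hard norm.

The ordinary $2\to4$ norm is not enough for this purpose, because the inapproximability results we know for it need assumptions stronger than $\mathsf P\ne\mathsf{NP}$ [10]. A second hidden layer, however, can double the exponent *inside blocks of neurons* while keeping it at $2$ across blocks. For nonnegative matrices, the resulting mixed norm encodes a constraint satisfaction problem and is submultiplicative under tensor products. These two properties give an arbitrarily large gap (Theorem 1).

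The same viewpoint gives an algorithm. The curvature of a layer is a cubic expression in a forward and a backward signal. Raising each summand to the power $2/3$ makes it concave in the squared signals, at a cost of $w^{1/3}$ (Theorem 2). Finally, Theorem 3 shows that some polynomial loss is necessary under the projection games conjecture.

**Notation.** We write $\|\cdot\|_q$ for the ordinary $\ell_q$ norm and recall that $\|x\|_{\bar p}$ is nondecreasing in $p$. For a matrix, $\|W\|$ is the $\bar2\to\bar2$ operator norm. The symbol $\odot$ denotes the entrywise product, and square roots and inequalities of vectors are entrywise. Basis vectors are $\mathbf e_a$, and $\mathbb E$ is a uniform average. The positive constants $c,C$ depend only on the activation and the depth, and may change from line to line.

## 2 Cubic Thinking: Curvature via Mean-Normalized Norms

**Definition 2 (Network).** A network with $L$ hidden layers computes $f(x)=v^\top y_L$, where $y_0=x$ and
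$$
y_l=\sigma(\zeta_l),\qquad \zeta_l=W_ly_{l-1}+b_l,\qquad l=1,\dots,L.
$$
We put $W_{L+1}=v^\top$. The width $w$ is the largest dimension among $y_0,\dots,y_L$.

**Assumption 1.** The activation $\sigma$ is $C^2$ and not affine, and $M_1=\sup|\sigma'|$ and $M_2=\sup|\sigma''|$ are finite.

This covers tanh, sigmoid, softplus, GELU and SiLU. Both $\sigma$ and $L$ are fixed throughout.

### 2.1 From Hessians to Cubic Forms

Let $D_l=\operatorname{diag}\sigma'(\zeta_l)$. The chain rule gives
$$
\nabla^2f(x)[\xi,\xi]=\sum_{l=1}^L\sum_j\sigma''(\zeta_{l,j})\,\delta_{l,j}\,z_{l,j}^2,\tag{1}
$$
where the forward and backward signals are
$$
z_l=W_lD_{l-1}\cdots D_1W_1\xi,\qquad
\delta_l=W_{l+1}^\top D_{l+1}\cdots W_L^\top D_Lv,\qquad \delta_L=v.
$$
Now let each $D_k$ range freely over diagonal matrices with entries in $[-1,1]$, let $\|\xi\|_{\bar p}\le1$, and define
$$
T_l=\max\sum_j|\delta_{l,j}|\,z_{l,j}^2,\qquad T=\sum_{l=1}^LT_l.
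$$
These quantities depend only on the weights and on $p$.

**Proposition 1.** We have $cT\le S_p^*\le C_0T$, where $C_0=M_2\max(1,M_1)^{2L}$.

*Proof.* The upper bound follows from (1).

For the lower bound, let $d_-=\inf\sigma'<d_+=\sup\sigma'$. If $\theta_k$ maximizes $\sigma'(\theta)-\sqrt{1+\theta^2}/k$, then $\sigma'(\theta_k)\to d_+$ and $\sigma''(\theta_k)\to0$. There is a similar sequence for $d_-$. Fix also $\theta_0$ with $\sigma''(\theta_0)\ne0$.

By choosing the biases, we can prescribe all preactivations at $x=0$. Fix a layer $l$ and a set $J$ of its neurons. Hold the neurons of $J$ at $\theta_0$, and let every other neuron of the network follow one of the two sequences. In the limit, (1) gives
$$
|\sigma''(\theta_0)|\,\Big|\sum_{j\in J}\delta_{l,j}z_{l,j}^2\Big|\le S_p^*
$$
whenever the $D_k$, $k\ne l$, have entries in $\{d_-,d_+\}$. Neither $\delta_l$ nor $z_l$ involves $D_l$. Taking $J=\{j:\delta_{l,j}>0\}$ and then its complement, we obtain
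$$
\Psi:=\sum_j|\delta_{l,j}|z_{l,j}^2\le 2S_p^*/|\sigma''(\theta_0)|.
$$

As a function of a single $D_k$, the quantity $\Psi$ is a seminorm if $k>l$ and the square of a seminorm if $k<l$. By convexity, the bound extends to entries in $[d_-,d_+]$. Every diagonal matrix with entries in $[-1,1]$ equals $(D-D')/(d_+-d_-)$ for two such matrices $D,D'$. Making this substitution in one layer at a time costs at most a factor $\max(1,2/(d_+-d_-))^2$ per layer. Hence $T_l\le CS_p^*$. ∎

The following is the input-space version of the estimate in [1].

**Fact 1.** Let $p=2$ and suppose all $\|W_l\|\le1$. Then $T_l\le\|W_l\|_{\bar2\to\bar4}^2\le\sqrt w$.

*Proof.* By Cauchy–Schwarz, $\sum_j|\delta_{l,j}|z_{l,j}^2\le\|\delta_l^\top\|\,\|z_l\odot z_l\|_{\bar2}=\|\delta_l^\top\|\,\|z_l\|_{\bar4}^2$. Operator norms compose, so $\|\delta_l^\top\|\le1$ and $\|z_l\|_{\bar4}\le\|W_l\|_{\bar2\to\bar4}$. Finally, $\|z\|_{\bar4}\le w^{1/4}\|z\|_{\bar2}$. ∎

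To isolate the contribution of one layer, take $A\in\mathbb R^{n\times m}$ and $B\in\mathbb R^{n\times d}$ and define
$$
\mathrm{cub}_p(A,B)=\max_{\|s\|_\infty\le1,\ \|\xi\|_{\bar p}\le1}\frac1n\sum_j|(As)_j|\,(B\xi)_j^2,
$$
$$
\mathrm{bool}(A,B)=\max_{s\in\{\pm1\}^m,\ \xi\in\{\pm1\}^d}\frac1n\sum_j(As)_j\,(B\xi)_j^2.
$$
Here $s$ plays the role of the slopes in the following layer.

> **Message.** Bounded RMS operator norms control the Lipschitz constant independently of width, but control curvature only up to $\sqrt w$. Locating the curvature within that range is a cubic optimization problem.

### 2.2 No Width-Independent Ratio from Two Hidden Layers On

**Theorem 1 (Hardness).** Let $L\ge2$. Given a 3-CNF formula with $N\ge2$ clauses and an integer $t\ge1$, one can construct in time $N^{O(t)}$ a rational network $f$ with $L$ hidden layers, width at most $N^{Ct}$, and all $\|W_l\|,\|b_l\|_\infty\le C$, such that for every $p\in[2,\infty]$:

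1. if the formula is unsatisfiable, then $S_p^*(f)\le C$;
2. if it is satisfiable, then $S_p(f)\ge ce^{ct}-C$, even with $x$ restricted to $\|x\|_\infty\le1$.

Consequently, for every $p\in[2,\infty]$, no polynomial-time certificate has

- a constant ratio, unless $\mathsf P=\mathsf{NP}$;
- ratio $2^{(\log w)^{1-\epsilon}}$ for a fixed $\epsilon\in(0,1)$, unless $\mathsf{NP}$ has quasi-polynomial-time algorithms;
- ratio $w^{c'/\log\log w}$ for a suitable $c'>0$, unless the exponential time hypothesis (ETH) fails.

**Remark 1.** The first case holds for all biases, while the second concerns the actual Hessian. Every quantity between $S_p$ and a constant multiple of $S_p^*$ is therefore hard to approximate. By Proposition 1, this includes the relaxations in which the first and second derivatives of each neuron vary independently in fixed intervals.

The proof uses projection games. Such a game has a label set $\Sigma$ and a multiset $E$ of edges. Each edge $e$ has a left endpoint $u_e\in U$, a right endpoint $y_e\in Y$ and a map $\pi_e:\Sigma\to\Sigma$. The *value* is the largest fraction of edges satisfying $\pi_e(\phi(u_e))=\chi(y_e)$, over labelings $\phi$ of $U$ and $\chi$ of $Y$. We associate with the game the nonnegative matrix $G:\mathbb R^{U\times\Sigma}\to\mathbb R^{E\times\Sigma}$ given by
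$$
(Gh)_{e,r}=\mathop{\mathbb E}_{e':\,y_{e'}=y_e}\ \sum_{a:\,\pi_{e'}(a)=r}h_{u_{e'},a}.
$$

For an array $h$ with blocks $h_i\in\mathbb R^\Sigma$, put
$$
|h|_q=\big(\mathbb E_i\|h_i\|_q^2\big)^{1/2},\qquad \langle h,k\rangle=\mathbb E_i\,h_i^\top k_i.
$$
The norms $|\cdot|_{4/3}$ and $|\cdot|_4$ are dual for this inner product. With $G^*$ the adjoint of $G$, define the *blockwise $2\to4$ norm*
$$
\Lambda(G)=\max_{k\ne0}\frac{|G^*k|_4}{|k|_2}=\max_{h\ne0}\frac{|Gh|_2}{|h|_{4/3}}.
$$
We write $1_\phi$ for the array with blocks $\mathbf e_{\phi(u)}$, and $1_\chi$ for the array with blocks $\mathbf e_{\chi(y_e)}$. If $\phi$ and $\chi$ satisfy all edges, then $G1_\phi=1_\chi$.

An array can fail to resemble a labeling in two ways: it can spread over several labels, or it can concentrate on a few vertices. We add one type of edge to penalize each.

*Proof of Theorem 1.*

**Step 1: A constant gap.** We use the PCP theorem in the following form [14]. There are a rational $\gamma\in(0,1/3)$ and a polynomial-time map from 3-CNF formulas to formulas with three distinct variables per clause. Satisfiable formulas remain satisfiable, and in the image of an unsatisfiable formula every assignment violates at least a $3\gamma$ fraction of the clauses.

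Let $U$ be the clause set of the image. Take $|\Sigma|=8$, and let the labels of each clause list its seven satisfying assignments, with one repeated. Consider three games on $U$ with disjoint right sides.

- In $G_0$, each clause is joined to a private vertex by the identity map.
- In $G_1$, all clauses are joined to one common vertex by the same constant map.
- In $G_2$, each clause is joined to its three variables, and $\pi_e$ reads off the value of the variable.

Fix an integer $\Delta$ such that $\eta=3/\Delta\le\gamma^2/50000$. Let $G$ be the game in which each clause has $\Delta-6$ edges of the first type and three of each other type. Then
$$
|Gh|_2^2=(1-2\eta)|h|_2^2+\eta|G_1h|_2^2+\eta|G_2h|_2^2.\tag{2}
$$
Lemma 1(a) gives $|G_ih|_2^2\le|h|_1^2\le8|h|_2^2$, so
$$
|Gh|_2^2\le2|h|_2^2.\tag{3}
$$

If the formula is satisfiable, $G$ has value one. Suppose it is unsatisfiable, so that $G_2$ has value at most $1-\gamma$. We claim that
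$$
\Lambda(G)\le\lambda:=1-\eta\gamma^2/64.\tag{4}
$$

Since $G$ is nonnegative, it suffices to consider $h\ge0$ with $|h|_{4/3}=1$. Put $\nu_u=\|h_u\|_{4/3}$, let $\phi(u)$ index a largest entry of $h_u$, and set
$$
h'_u=\nu_u\mathbf e_{\phi(u)},\qquad \varepsilon=1-|h|_2^2\in[0,1].
$$

We first compare $h$ with $h'$. Let $k\in\mathbb R_+^8$ have $\|k\|_{4/3}=1$ and largest entry $k_a$, and put $\vartheta=1-k_a^{4/3}$. Then
$$
\|k\|_2^2\le k_a^{2/3}\le1-\vartheta/2,\qquad
\|k-\mathbf e_a\|_1\le\vartheta+7^{1/4}\vartheta^{3/4}\le3\sqrt\vartheta,
$$
where the second estimate uses Hölder's inequality on the other seven entries. Thus $\|k-\mathbf e_a\|_1^2\le18(1-\|k\|_2^2)$. Scaling by $\nu_u^2$ and averaging gives $|h-h'|_1^2\le18\varepsilon$. Since $|h'|_1=1$, Lemma 1(a) yields, for $i=1,2$,
$$
|G_ih'|_2\le1,\qquad
|G_ih|_2^2\le\big(|G_ih'|_2+\sqrt{18\varepsilon}\big)^2\le|G_ih'|_2^2+27\sqrt\varepsilon.\tag{5}
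$$

Next, let $\bar\nu$ and $\tau$ be the mean and standard deviation of $\nu_u$, so that $\bar\nu^2+\tau^2=1$. Then $|G_1h'|_2^2=\bar\nu^2=1-\tau^2$. Also $|h'-\bar\nu1_\phi|_1=\tau$, so the two parts of Lemma 1 give
$$
|G_2h'|_2^2\le\big(\sqrt{1-\gamma}+\tau\big)^2\le1-\gamma+3\tau.
$$
If $\tau\ge\gamma/4$, the $G_1$ term is at most $1-\gamma^2/16$. Otherwise the $G_2$ term is at most $1-\gamma/4$. In both cases,
$$
|G_1h'|_2^2+|G_2h'|_2^2\le2-\gamma^2/16.\tag{6}
$$

Insert (5) and (6) into (2), use $1-2\eta\ge1/2$, and maximize over $\varepsilon$:
$$
|Gh|_2^2\le1-\frac{\eta\gamma^2}{16}-\frac\varepsilon2+54\eta\sqrt\varepsilon
\le1-\frac{\eta\gamma^2}{16}+1458\eta^2
\le1-\frac{\eta\gamma^2}{32}\le\lambda^2.
$$
This proves (4).

**Step 2: Amplification.** Let $G'$ be another nonnegative matrix of the same form, with index sets $U',E',\Sigma'$. Regard $G\otimes G'$ as acting on arrays with blocks indexed by $U\times U'$ and labels in $\Sigma\times\Sigma'$. We claim that
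$$
\Lambda(G\otimes G')\le\Lambda(G)\Lambda(G').\tag{7}
$$

Given $h=(h_{u,a,u',a'})$, let $k=(I\otimes G')h$. For each $u$, define an array $g^u$ by $g^u_{u',a'}=\|h_{u,\cdot,u',a'}\|_{4/3}$. Because $G'$ is nonnegative, the triangle inequality gives
$$
\|k_{u,\cdot,e',r'}\|_{4/3}\le(G'g^u)_{e',r'}.
$$
Applying the definition of $\Lambda(G)$ for each fixed $(e',r')$, and then that of $\Lambda(G')$ for each fixed $u$, we obtain
$$
\begin{aligned}
|(G\otimes G')h|_2^2
&\le\Lambda(G)^2\,\mathbb E_{e'}\sum_{r'}\mathbb E_u\|k_{u,\cdot,e',r'}\|_{4/3}^2\\
&\le\Lambda(G)^2\,\mathbb E_u|G'g^u|_2^2\\
&\le\Lambda(G)^2\Lambda(G')^2\,\mathbb E_u|g^u|_{4/3}^2.
\end{aligned}
$$
The last average equals $|h|_{4/3}^2$, which proves (7).

**Step 3: The cubic form.** Round $t$ up to a multiple of four, and put
$$
G_t=G^{\otimes t},\qquad R=8^t,\qquad n=|U|^tR,\qquad d=|E|^tR=\Delta^tn.
$$
Let $H$ be the symmetric $R\times R$ Sylvester–Hadamard matrix, which has entries $\pm1$ and satisfies $H^2=RI$. View $s\in\mathbb R^n$ and $\xi\in\mathbb R^d$ as arrays with blocks of length $R$, indexed by $u\in U^t$ and $e\in E^t$. Define rational matrices $A$ and $B$ by
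$$
(As)_u=R^{-1/2}Hs_u,\qquad
\tilde\xi_e=R^{-1}H\xi_e,\qquad
B\xi=R^{1/4}\lambda^{-t}\,G_t^*\tilde\xi.
$$

The matrix $A$ is orthogonal, so $\|A\|=1$. Also $|\tilde\xi|_2=\|\xi\|_{\bar2}$. Hilbert space operator norms multiply under tensor products, so (3) and $\lambda>0.99$ give
$$
\|B\xi\|_{\bar2}^2=R^{-1}|B\xi|_2^2\le\Big(\frac{2}{\sqrt8\,\lambda^2}\Big)^t\|\xi\|_{\bar2}^2\le\|\xi\|_{\bar2}^2.
$$
Thus $\|B\|\le1$ for every formula.

Suppose the formula is unsatisfiable, and let $\|s\|_\infty\le1$ and $\|\xi\|_{\bar2}\le1$. Then $\|(As)_u\|_2\le\sqrt R$ for each $u$. We apply the Cauchy–Schwarz step of Fact 1 inside each block, followed by (4) and (7):
$$
\frac1n\sum_j|(As)_j|(B\xi)_j^2
\le\frac1R\,\mathbb E_u\|(As)_u\|_2\|(B\xi)_u\|_4^2
\le\lambda^{-2t}|G_t^*\tilde\xi|_4^2\le1.
$$
Hence $\mathrm{cub}_2(A,B)\le1$.

Suppose instead that it is satisfiable. Applying perfect labelings coordinatewise gives $\phi,\chi$ with $G_t1_\phi=1_\chi$. Take the sign vectors with blocks $s_u=H\mathbf e_{\phi(u)}$ and $\xi_e=H\mathbf e_{\chi(y_e)}$. Then $As=\sqrt R\,1_\phi$ and $\tilde\xi=1_\chi$. By Jensen's inequality,
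$$
\mathrm{bool}(A,B)\ge\lambda^{-2t}\,\mathbb E_u(G_t^*1_\chi)_{u,\phi(u)}^2
\ge\lambda^{-2t}\langle1_\phi,G_t^*1_\chi\rangle^2=\lambda^{-2t}.
$$

**Step 4: The network.** Lemma 2 turns $(A,B)$ into a network with the stated size and norm bounds. Since $\|\cdot\|_{\bar2}\le\|\cdot\|_{\bar p}\le\|\cdot\|_\infty$, its two conclusions give statements 1 and 2 for all $p\in[2,\infty]$.

A certificate with ratio $\rho$ therefore decides satisfiability in time $N^{O(t)}$ whenever $C\rho(w)<ce^{ct}-C$.

- For constant $\rho$, a constant $t$ suffices.
- For the second ratio, take $t=\lceil(\log N)^{1/\epsilon}\rceil$. Then $(\log w)^{1-\epsilon}=O(t^{1-\epsilon^2})=o(t)$.
- For the third, take $t=\lceil\sqrt k\rceil$, where $k$ is the number of variables. We may assume $N=O(k^3)$. Then $\log w=O(t\log t)$, so $\log w/\log\log w=O(t)$. For small $c'$ this decides 3-SAT in time $2^{O(\sqrt k\log k)}$, contradicting ETH. ∎

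> **Message.** Even when every layer has bounded RMS operator norm, it is NP-hard to distinguish networks that are $O(1)$-smooth for all biases from networks whose curvature on the unit cube exceeds any prescribed constant.

### 2.3 The Cube-Root Certificate

We relax the squared signals to convex sets. For a matrix $W$ and a compact, convex, downward-closed set $\mathcal Q$ of nonnegative vectors, define
$$
W\star\mathcal Q=\{q\ge0:\ q\le\operatorname{diag}(WXW^\top)\text{ for some }X\succeq0\text{ with }\operatorname{diag}X\in\mathcal Q\}.
$$
This set has the same three properties. Put
$$
\mathcal Z_0=\{\beta\ge0:\|\sqrt\beta\|_{\bar p}\le1\},\qquad \mathcal Z_l=W_l\star\mathcal Z_{l-1},
$$
$$
\mathcal D_L=\{\alpha:0\le\alpha\le v\odot v\},\qquad \mathcal D_l=W_{l+1}^\top\star\mathcal D_{l+1}.
$$
The set $\mathcal Z_0$ is convex because $p\ge2$.

**Algorithm 1 (Cube-root certificate).**

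1. Delete the hidden neurons that lie on no input–output path of nonzero weights. If none remain, return $0$.
2. For each $l<L$, compute
$$
\omega_l=\max_j\Big(\max_{\alpha\in\mathcal D_l}\sqrt{\alpha_j}\Big)\Big(\max_{\beta\in\mathcal Z_l}\beta_j\Big),\qquad
\Gamma_l=\max_{\alpha\in\mathcal D_l,\,\beta\in\mathcal Z_l}\sum_j\alpha_j^{1/3}\beta_j^{2/3},
$$
and set $\hat T_l=\omega_l^{1/3}\Gamma_l$.
3. Set $\hat T_L=\max_{\beta\in\mathcal Z_L}\sum_j|v_j|\beta_j$.
4. Return $C_0\sum_l\hat T_l$.

**Theorem 2 (Approximation).** Fix a rational $p\ge2$, or $p=\infty$. Algorithm 1 gives a polynomial-time weight-only certificate with ratio $Cw^{1/3}$. For $L=1$, its ratio is $C$.

**Remark 2.** Bounding each coordinate of the backward signal separately, as in [2], can lose a factor $\sqrt w$. Take a scalar input, $W_1=\mathbf 1\in\mathbb R^w$, $W_2=H/\sqrt w$ for a Hadamard matrix $H$, and $v=\mathbf 1/w$. Then $T\le2$. But each $|\delta_{1,j}|$ can reach $w^{-1/2}$, so the coordinatewise bound is $\sqrt w$.

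*Proof of Theorem 2.* The deletion in the first step changes no $T_l$. Define
$$
V_l=\max_{\alpha\in\mathcal D_l,\,\beta\in\mathcal Z_l}\sum_j\sqrt{\alpha_j}\,\beta_j.
$$

**Step 1: $T_l\le V_l\le CT_l$.** Choosing rank-one matrices $X$ shows inductively that $z_l\odot z_l\in\mathcal Z_l$ and $\delta_l\odot\delta_l\in\mathcal D_l$. Hence $T_l\le V_l$.

For any monotone seminorm $\mathcal N$, applying Lemma 3 once per layer gives
$$
\max_{\beta\in\mathcal Z_l}\mathcal N(\sqrt\beta)\le K_G^{\,l}\max\mathcal N(z_l),\qquad
\max_{\alpha\in\mathcal D_l}\mathcal N(\sqrt\alpha)\le K_G^{\,L-l}\max\mathcal N(\delta_l).
$$
Here $K_G$ is Grothendieck's constant, and the maxima on the right range over the signals in the definition of $T_l$.

Let $(\alpha,\beta)$ attain $V_l$. The first inequality, with $\mathcal N(z)=(\sum_j\sqrt{\alpha_j}z_j^2)^{1/2}$, provides a signal $z_l$ with $V_l\le K_G^{2l}\sum_j\sqrt{\alpha_j}z_{l,j}^2$. Now use the second with $\mathcal N(\delta)=\sum_j|\delta_j|z_{l,j}^2$. The two signals depend on disjoint sets of matrices $D_k$, so they can be chosen independently. Thus $V_l\le K_G^{L+l}T_l$.

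**Step 2: $V_l\le\hat T_l\le w^{1/3}V_l$.** For $l=L$, we have $\hat T_L=V_L$. For $l<L$ and feasible $(\alpha,\beta)$, put $q_j=\sqrt{\alpha_j}\beta_j$. Then $q_j\le\omega_l\le V_l$ and $q_j^{2/3}=\alpha_j^{1/3}\beta_j^{2/3}$. Therefore
$$
\sum_jq_j\le\omega_l^{1/3}\sum_jq_j^{2/3}\le\hat T_l.
$$
Conversely, Hölder's inequality gives $\sum_jq_j^{2/3}\le w^{1/3}(\sum_jq_j)^{2/3}$, so $\Gamma_l\le w^{1/3}V_l^{2/3}$. Multiplying by $\omega_l^{1/3}\le V_l^{1/3}$ proves the claim. Proposition 1 now gives both ratios.

**Step 3: Running time.** The function $\alpha^{1/3}\beta^{2/3}$ is jointly concave. Each quantity in the algorithm is thus obtained by maximizing concave functions of the matrices $X$ over a convex set. The forward constraints are
$$
X_k\succeq0,\qquad \operatorname{diag}X_0\in\mathcal Z_0,\qquad
\operatorname{diag}X_k\le\operatorname{diag}(W_kX_{k-1}W_k^\top),
$$
and the backward constraints are analogous.

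After the deletion, every hidden neuron has a nonzero incoming and a nonzero outgoing weight. The feasible set therefore contains a ball of radius $2^{-\mathrm{poly}}$ around suitable multiples of the identity, where $\mathrm{poly}$ refers to the input length. It lies in a ball of radius $2^{\mathrm{poly}}$, and each optimum is at least $2^{-\mathrm{poly}}$. The ellipsoid method [17] finds upper estimates within a factor of two in polynomial time. This changes only $C$. ∎

## 3 Generalization to Polynomial Gaps

The projection games conjecture [15] implies the following statement.

**Hypothesis PG.** For some $c_0>0$, it is NP-hard to distinguish projection games of value one from those of value at most $N^{-c_0}$, where $N=\max(|E|,|\Sigma|)$.

**Theorem 3.** Assume Hypothesis PG and $\mathsf P\ne\mathsf{NP}$, and let $c<c_0/4$. No polynomial-time weight-only certificate has ratio $O(w^c)$ in either of the following cases:

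1. $L\ge2$ and $p=\infty$;
2. $L\ge3$ and $p$ is arbitrary, even for networks with a scalar input.

*Proof.* Given a game, remove isolated vertices and enlarge $\Sigma$ to a power of two, $R\le2N$. New labels duplicate old ones on the left and are unused on the right, so the value is unchanged. Put $n=|E|R$, $d=|U|R$ and $m=|Y|R$. All three are at most $2N^2$.

With $H$ the $R\times R$ Sylvester–Hadamard matrix, let $\tilde\xi_u=R^{-1}H\xi_u$ and $\tilde s_y=R^{-1}Hs_y$, and define
$$
(A_0s)_{e,a}=\tilde s_{y_e,\pi_e(a)},\qquad (B_0\xi)_{e,a}=\tilde\xi_{u_e,a}.
$$
If $\|s\|_\infty,\|\xi\|_\infty\le1$, all blocks of $\tilde s$ and $\tilde\xi$ have Euclidean norm at most one. For $h=\tilde\xi\odot\tilde\xi$, Lemma 1(b) gives
$$
\frac1n\sum_j|(A_0s)_j|(B_0\xi)_j^2
=\frac1R\,\mathbb E_e\sum_r|\tilde s_{y_e,r}|(Gh)_{e,r}
\le\frac{|Gh|_2}{R}\le\frac{\sqrt{\mathrm{value}}}{R}.
$$
If the value is one, the choices $\xi_u=H\mathbf e_{\phi(u)}$ and $s_y=H\mathbf e_{\chi(y)}$ attain $1/R$.

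Set $A=A_0/\kappa$ and $B=\kappa B_0$. This multiplies $\mathrm{cub}_\infty$ by $\kappa$, and leaves
$$
Q:=\max(1,\|A\|\|B\|)^2\le\mathrm{poly}(N)
$$
unchanged. Choose an integer $\kappa=\mathrm{poly}(N)$ with $\kappa\ge RQN^{c_0}$. Let $A^\dagger=(m/n)A^\top$, which satisfies $\|A^\dagger\|=\|A\|$.

In case 1, use the hidden weight matrices $B,A^\dagger$. In case 2, use $\mathbf 1\in\mathbb R^{d\times1}$ followed by $B,A^\dagger$, so that the slopes of the first layer generate the cube $[-1,1]^d$. In both cases take $v=\mathbf 1/m$, and reach depth $L$ by composing the output with one-neuron layers of weight one.

The layer with weight matrix $B$ has $T_l=\mathrm{cub}_\infty(A,B)$. Every later layer has $T_l\le\|A\|^2\|B\|^2$. The first layer in case 2 has $T_1=\max\|\delta_1\|_1\le\|A\|\|B\|$.

Thus $T\ge\kappa/R$ when the value is one, and $T\le L(\kappa/R)N^{-c_0/2}$ when it is at most $N^{-c_0}$. By Proposition 1, the resulting gap in $S_p^*$ is $\Omega(N^{c_0/2})=\Omega(w^{c_0/4})$. ∎

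> **Message.** For polynomial-time weight-only certificates at fixed depth and $2\le p\le\infty$:
>
> | Hidden layers | Achievable ratio | Impossible ratio |
> |---|---|---|
> | $1$ | $O(1)$ | |
> | $\ge2$ | $O(w^{1/3})$ | $O(1)$ if $\mathsf P\ne\mathsf{NP}$; $w^{c/\log\log w}$ under ETH |
> | $\ge3$, or $\ge2$ with $p=\infty$ | $O(w^{1/3})$ | $w^c$ under Hypothesis PG and $\mathsf P\ne\mathsf{NP}$ |

## 4 Discussion

### 4.1 Related Work

**Curvature certificates.** Singla and Feizi [2] derived the expansion (1), gave eigenvalue bounds for one hidden layer and gave a norm-product bound for deeper networks. The Euclidean case $L=1$ of Theorem 2 is essentially their bound. Later work developed sharper and compositional estimates [3, 4] and third-order bounds [5]. To our knowledge, none of these has an approximation guarantee for deep networks.

**Lipschitz certificates.** Semidefinite Lipschitz bounds for deep networks were introduced in [6]. Our benchmark $S_p^*$ is a second-order counterpart of the formal global Lipschitz constant of [7]. The hardness results of [7, 8, 9] concern first derivatives. In our hard instances, the product of the layer norms already bounds the first derivative by a constant.

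**Matrix norms.** When the backward signals fill a Euclidean ball, $T_1$ is the square of a $p\to4$ norm. For $p=\infty$, hardness of $S_p^*$ could therefore also be approached through Bhaskara and Vijayaraghavan [11]. For the Euclidean case, the $2\to4$ inapproximability results of Barak et al. [10] assume ETH or hardness of small-set expansion, and the hypercontractive results of [12] require $2\notin[p,q]$. Theorem 1 obtains NP-hardness through the blockwise norm, and makes no claim about the ordinary $2\to4$ norm.

**Borrowed techniques.** Mean-normalized norms and the doubling of the exponent come from [1]. The operator view of projection games is due to Dinur and Steurer [13], and our amplification step adapts their argument from inner exponent $1$ to $4/3$. The two auxiliary edge types resemble the "compare" and "confuse" rounds of Feige and Kilian [18]. Encoding games as polynomial programs, as in Theorem 3, follows Bellare and Rogaway [19]. Lemma 3 is Krivine's theorem [16]. Interpolating between computable norms appears in Steinberg's algorithms [20].

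### 4.2 Which Geometries Can Be Certified?

Theorem 1 explains a benefit of the row-normalized geometry of [1]. The norm $\|W\|_{\bar2\to\infty}$ can be read off the rows of $W$, and it dominates both $\|W\|$ and $\|W\|_{\bar2\to\bar4}$. By Fact 1, bounding it in every layer is an efficiently checkable guarantee of width-independent curvature.

Any such test must reject some smooth networks. Unless $\mathsf P=\mathsf{NP}$, no polynomial-time test accepts all networks with $S_2^*\le C$ in the norm-bounded family of Theorem 1 while rejecting all those whose curvature exceeds a larger constant.

## 5 Conclusion

Assuming $\mathsf P\ne\mathsf{NP}$, the smoothness constant can be certified in polynomial time within a width-independent factor exactly when the network has one hidden layer. The obstruction is the entrywise square in the Hessian, which a second hidden layer converts into a blockwise $2\to4$ norm. A factor $O(w^{1/3})$ is achievable at every fixed depth.

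We have not determined the best exponent. Our polynomial lower bound depends on Hypothesis PG and does not cover two hidden layers with Euclidean inputs. The results are worst-case, and the constant in Theorem 2 grows exponentially with depth.

## Appendix A: Auxiliary Lemmas

**Lemma 1.** Let $G$ be the matrix of a projection game.

(a) If all left vertices have the same degree, then $|Gh|_2\le|h|_1$.

(b) If $h\ge0$ and $\|h_u\|_1\le1$ for every $u$, then $|Gh|_2^2$ is at most the value of the game.

*Proof.* (a) We have $\|(Gh)_e\|_2\le\mathbb E_{e':y_{e'}=y_e}\|h_{u_{e'}}\|_1$. Square this, apply Jensen's inequality and average over $e$. The edge $e'$ is then uniform, and so is $u_{e'}$.

(b) The vector $(Gh)_e$ is nonnegative, has sum at most one and depends only on $y_e$. Its squared Euclidean norm is at most its largest entry. Label $y_e$ by the position of that entry. Draw the label of each $u$ from a probability vector dominating $h_u$. The expected fraction of satisfied edges is at least $\mathbb E_e\max_r(Gh)_{e,r}\ge|Gh|_2^2$. ∎

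**Lemma 2.** Let $L\ge2$. Let $A\in\mathbb Q^{n\times n}$ and $B\in\mathbb Q^{n\times d}$ satisfy $\|A\|,\|B\|\le1$, with $n$ dividing $d$. One can construct in polynomial time a rational network $f$ with $L$ hidden layers, width at most $3d$, and all $\|W_l\|,\|b_l\|_\infty\le C$, such that
$$
S_2^*(f)\le C\big(\mathrm{cub}_2(A,B)+1\big),\qquad
\max_{\|x\|_\infty,\|\xi\|_\infty\le1}\big|\nabla^2f(x)[\xi,\xi]\big|\ge c\,\mathrm{bool}(A,B)-C.
$$

*Proof.* Choose rationals $\theta_0,\theta_1$ with $\sigma''(\theta_0)\ne0$ and $\sigma'(\theta_1)\ne0$, and reals $\theta_\pm$ with $\sigma'(\theta_+)\ne\sigma'(\theta_-)$. Choose rationals $c_1,c_2$ so that $c_1+c_2\sigma(\theta_1+\tau)$ takes both values $\theta_\pm$ for $\tau\in[-1,1]$. These choices depend only on $\sigma$.

Let $P\in\mathbb Q^{n\times d}$ average disjoint groups of $d/n$ coordinates. It satisfies $\|P\|\le1$ and maps $[-1,1]^d$ onto $[-1,1]^n$.

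For $L=2$, define a network on inputs $(x,x')\in\mathbb R^{2d}$ by $f=\frac1n\sum_k\sigma(\zeta_{2,k})$, where
$$
\zeta_2=A^\top\big(\sigma(\theta_0\mathbf 1+Bx)-\sigma(\theta_0\mathbf 1)\big)+c_1\mathbf 1+c_2\,\sigma(\theta_1\mathbf 1+Px').
$$
Its weights are
$$
W_1=\begin{pmatrix}B&0\\0&0\\0&P\end{pmatrix},\qquad
W_2=\begin{pmatrix}A^\top&-A^\top&c_2I\end{pmatrix},\qquad v=\mathbf 1/n.
$$
Their operator norms and all biases are bounded by a constant.

*Upper bound.* A direction $(\xi,\xi')$ of RMS norm at most one satisfies $\|\xi\|_{\bar2}^2+\|\xi'\|_{\bar2}^2\le2$. If $s$ is the diagonal of $D_2$, then
$$
z_1=(B\xi,\,0,\,P\xi'),\qquad \delta_1=\tfrac1n(As,\,-As,\,c_2s).
$$
Hence $T_1\le2\,\mathrm{cub}_2(A,B)+2|c_2|$. Also $T_2=\max\|z_2\|_{\bar2}^2\le\|W_2\|^2\|W_1\|^2$. Proposition 1 gives the first claim.

*Lower bound.* Let $s,\xi$ attain $\mathrm{bool}(A,B)$. At $x=0$, we can choose $x'$ in the cube so that each $\zeta_{2,k}$ is either $\theta_+$ or $\theta_-$, as we wish. In the direction $(\xi,0)$, formula (1) equals
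$$
\sigma''(\theta_0)\,\frac1n\sum_j\big(A\sigma'(\zeta_2)\big)_j(B\xi)_j^2
$$
plus a second-layer term of magnitude at most $M_2M_1^2$.

Choose the pattern of $\theta_\pm$ once according to $s$ and once according to $-s$. The two vectors $\sigma'(\zeta_2)$ differ by $(\sigma'(\theta_+)-\sigma'(\theta_-))s$. At one of the two points, the second derivative therefore has magnitude at least
$$
\tfrac12|\sigma''(\theta_0)|\,|\sigma'(\theta_+)-\sigma'(\theta_-)|\,\mathrm{bool}(A,B)-M_2M_1^2.
$$

*Larger depth.* The norm bounds and $|\sigma(\theta)|\le|\sigma(0)|+M_1|\theta|$ imply $|f|\le C$ on the cube. Choose a rational constant $\varepsilon>0$ so small that $|\sigma'(\theta_1+\varepsilon f)|\ge|\sigma'(\theta_1)|/2$ there. The network $\tilde f=\varepsilon^{-1}\sigma(\theta_1+\varepsilon f)$ has one more hidden layer. The existing $T_l$ are unchanged, and the new one is bounded by a constant. Moreover,
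$$
\nabla^2\tilde f[\xi,\xi]=\sigma'(\theta_1+\varepsilon f)\,\nabla^2f[\xi,\xi]+\varepsilon\,\sigma''(\theta_1+\varepsilon f)\,(\nabla f[\xi])^2,
$$
and the last term is bounded by a constant. Both claims thus persist with new constants. Repeat this $L-2$ times. ∎

Call a seminorm $\mathcal N$ *monotone* if $|y|\le|y'|$ entrywise implies $\mathcal N(y)\le\mathcal N(y')$. Grothendieck's inequality states that there is a constant $K_G<1.783$ such that, for every real matrix $M$ and all unit vectors $g'_j,g_k$,
$$
\sum_{j,k}M_{jk}\langle g_j',g_k\rangle\le K_G\max_{s'_j,s_k\in\{\pm1\}}\sum_{j,k}M_{jk}s_j's_k.
$$

**Lemma 3 (Krivine [16]).** Let $\mathcal N$ be a monotone seminorm. Define $\mathcal N^W(r)=\max_D\mathcal N(WDr)$, where $D$ ranges over diagonal matrices with entries in $[-1,1]$. Then $\mathcal N^W$ is a monotone seminorm, and for every $X\succeq0$,
$$
\mathcal N\Big(\sqrt{\operatorname{diag}(WXW^\top)}\Big)\le K_G\,\mathcal N^W\Big(\sqrt{\operatorname{diag}X}\Big).
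$$

*Proof.* The function $\mathcal N^W$ is a maximum of seminorms. It is monotone because $|r|\le|r'|$ implies $r=Dr'$ for an admissible $D$.

Put $r=\sqrt{\operatorname{diag}X}$ and $y=\sqrt{\operatorname{diag}(WXW^\top)}$. Write $X_{kk'}=r_kr_{k'}\langle g_k,g_{k'}\rangle$ with unit vectors $g_k$. For suitable unit vectors $g_j'$,
$$
y_j=\Big\|\sum_kW_{jk}r_kg_k\Big\|_2=\sum_kW_{jk}r_k\langle g_j',g_k\rangle.
$$
By the Hahn–Banach theorem, there is $\psi$ with $\psi^\top y=\mathcal N(y)$ and $\psi^\top y'\le\mathcal N(y')$ for all $y'$. Grothendieck's inequality for $M_{jk}=\psi_jW_{jk}r_k$ gives
$$
\mathcal N(y)\le K_G\max_{s,s'}\psi^\top\big(s'\odot W(s\odot r)\big)
\le K_G\max_s\mathcal N\big(W(s\odot r)\big)\le K_G\,\mathcal N^W(r).\qquad∎
$$
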